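# CBRD: Byzantine-Resilient Decentralized Bilevel Optimization with a Convex Lower Level and Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for decentralized bilevel optimization under Byzantine attacks requires every local lower-level objective to be strongly convex. We remove this requirement and determine the optimal asymptotic error. Let $\alpha$ be the aggregator's robustness coefficient divided by the spectral gap, and let $\zeta_f,\zeta_g$ measure the heterogeneity of the two levels. Suppose the honest average of the lower-level objectives is convex with growth order $r$. For $r<3$, the optimal squared KKT residual has order $\alpha(\zeta_f^2+\zeta_g^2)$. For $r\ge3$, it has order $\alpha\zeta_f^2+(\alpha\zeta_g^2)^{(r-1)/(2r-3)}$. With no growth condition, it has order $\alpha\zeta_f^2+\sqrt\alpha\,\zeta_g$. Two Hessian-inversion-free algorithms, CBRD and CBRD-R, attain these errors, and we prove matching lower bounds. In the strongly convex case, CBRD also improves the known dependence on the network.

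## 1 Introduction

Hyperparameter tuning and representation learning on distributed data lead to bilevel problems shared by $n$ agents in a peer-to-peer network. Some agents may be Byzantine and send arbitrary messages. The $n_h$ honest agents, forming the set $\mathcal H$, wish to solve

$$\min_{x,y}\ f(x,y):=\frac1{n_h}\sum_{i\in\mathcal H}f_i(x,y)\quad\text{s.t.}\quad y\in Y^\star(x):=\arg\min_{y'} g(x,y'),\qquad g:=\frac1{n_h}\sum_{i\in\mathcal H}g_i. \tag{1}$$

Anonymous (2026) introduced SLBRD and SLBRD-M for this problem. When every $g_i(x,\cdot)$ is strongly convex, their main theorem bounds the squared hypergradient by a vanishing term plus a multiple of $\kappa(\zeta_f^2+\zeta_g^2)$, where $\kappa$ is the robustness coefficient of the aggregator. They leave convex lower levels open.

Three obstacles arise there. *First*, $Y^\star(x)$ may contain many points, and a hypergradient need not exist. *Second*, the auxiliary variable that stands in for the inverse Hessian is unbounded, and it multiplies every error made in aggregating second-order information. *Third*, a penalty on the lower level multiplies the adversary's bias by the penalty parameter.

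Our results, compared with earlier ones in Table 1, are as follows.

- For growth order $r<3$, the single-loop method CBRD has the rate and the error of the strongly convex case (Theorem 1). On strongly convex problems, it improves both the tolerated $\kappa$ and the error proved for SLBRD-M by a factor of the spectral gap.
- For $r\ge3$, and for convex lower levels with no growth condition, CBRD-R reaches an error that is a fractional power of $\alpha\zeta_g^2$ (Theorem 2).
- These errors are optimal for every $r$ (Theorem 3). The optimal exponent therefore drops from $1$ to $2/3$ at $r=3$, and then decreases to $1/2$.
- With no growth condition, the $\varepsilon^{-7}$ sample complexity of CBRD-R is optimal in $\varepsilon$ among zero-respecting methods (Theorem 4).

**Table 1.** Here $\gamma$ is the spectral gap, $\alpha=\kappa/\gamma$ and $\nu=1/n_h+\alpha$. The last column is the leading number of samples per agent for a residual of norm $\varepsilon$ above the asymptotic error.

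| Method | Lower level | Condition | Asymptotic squared error | Samples |
|---|---|---|---|---|
| SLBRD-M (see Remark 1) | every $g_i$ strongly convex | $\kappa\lesssim\gamma^2$ | $\kappa\gamma^{-2}(\zeta_f^2+\zeta_g^2)$ | $\sigma^2\varepsilon^{-4}$ |
| CBRD | $g$ convex, $2\le r<3$ | $\kappa\le\gamma/16$ | $\alpha(\zeta_f^2+\zeta_g^2)$ | $\nu\sigma^2\varepsilon^{-4}$ |
| CBRD-R | $g$ convex, $3\le r<\infty$ | $\kappa\le\gamma/16$ | $\alpha\zeta_f^2+(\alpha\zeta_g^2)^{\frac{r-1}{2r-3}}$ | $\nu\sigma^2\varepsilon^{-7+\frac3{r-1}}$ |
| CBRD-R | $g$ convex | $\kappa\le\gamma/16$ | $\alpha\zeta_f^2+\sqrt\alpha\,\zeta_g$ | $\nu\sigma^2\varepsilon^{-7}$ |

### 1.1 Related Work

**Bilevel optimization.** Tracking an auxiliary variable in place of a Hessian inverse is the approach of SOBA (Dagréou et al., 2022) and of decentralized methods such as SPARKLE (Zhu et al., 2024). Without strong convexity, finding small hypergradients can be intractable (Chen et al., 2024). We therefore use the KKT residual, as do Liu et al. (2023) and Xiao et al. (2023). The least-squares multiplier step of CBRD comes from the latter paper. Ma et al. (2026) study decentralized problems with nonconvex lower levels. None of these works allows adversaries.

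**Byzantine-resilient optimization.** With a server, Li et al. (2026) treat strongly convex lower levels, and Maralappanavar and Bharath (2025) analyze a penalty method under a Polyak–Łojasiewicz condition. Karimireddy et al. (2022) proved the single-level lower bound, and we reuse their indistinguishability argument. Shi et al. (2025) give complexity lower bounds for methods built on robust aggregators. Our network lemma adapts the analysis of repeated robust gossip by Gaucher et al. (2025).

**Constrained optimization.** Alternating between descent and a return to feasibility is the idea of inexact restoration (Martínez and Pilotta, 2000). Following a gradient by summing Hessian-vector products appears in Arjevani et al. (2020). Oztoprak et al. (2023) allow bounded errors in the constraints, but assume a Jacobian of full rank.

## 2 Preliminaries

**Problem statement.** Write $w=(x,y)$ and $c_i=\nabla_yg_i$, and let $J_i$ be the Jacobian of $c_i$ with respect to $w$. Their honest averages are $c$ and $J$. When $g(x,\cdot)$ is convex, (1) is the problem of minimizing $f(w)$ subject to $c(w)=0$.

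**Definition 1 (KKT residual).** $\mathcal R(w,z):=\big(\|\nabla f(w)+J(w)^\top z\|^2+\|c(w)\|^2\big)^{1/2}$.

This is the norm of the three averaged directions that SLBRD follows. Every local minimizer of (1) is a limit of points whose residuals tend to zero, without any constraint qualification (Andreani et al., 2011).

**Robust decentralized learning.** We keep the network and aggregation model of Anonymous (2026).

**Assumption 1 (Mixing matrix).** The mixing matrix $W$ of the honest graph is nonnegative, symmetric and doubly stochastic. Its second-largest eigenvalue modulus $\lambda$ satisfies $\gamma:=1-\lambda>0$.

**Definition 2 (Robust aggregator).** A rule $\mathcal A$ has coefficient $\kappa$ if, whatever the Byzantine messages, its output $\mathcal A_i$ at each honest agent satisfies

$$\|\mathcal A_i-\bar v_i\|^2\le\kappa\sum_{j\in\mathcal H}W_{ij}\|v_j-\bar v_i\|^2,\qquad \bar v_i=\sum_{j\in\mathcal H}W_{ij}v_j .$$

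Set $\alpha=\kappa/\gamma$ and $\nu=1/n_h+\alpha$. In one *iteration*, an agent may draw one sample and exchange one vector of length at most $d_x+d_y$ with its neighbors. The adversary knows everything except future samples.

## 3 Methodology

### 3.1 Direction Estimation

The algorithms need four kinds of honest averages: $\nabla f+J^\top u$, $J^\top u$, $Ju$ and $c$. Their local versions use only gradients and Hessian-vector products.

For such a quantity $\varphi$, the *query* $[\varphi]_B$ has two steps. Each agent first averages $B$ fresh samples of its local version, at its own $w$ and $u$. The agents then apply $v_i\leftarrow\mathcal A_i$ for

$$M=\lceil 60\gamma^{-1}\log\Lambda\rceil$$

rounds. A query thus takes $B+M$ iterations. Here $\Lambda\ge2$ is any upper bound on $n$, on the constants $L,\sigma,\zeta_f,\zeta_g$ of Section 4.1, on the number of queries, and on the norms of the arguments $u$.

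### 3.2 The Proposed Algorithms

Let $\operatorname{clip}_a$ be the projection onto the ball of radius $a$ about the origin. All honest agents start from the same $w^0$ and run the same code on their own variables. Each outputs one of its recorded pairs, chosen uniformly at random.

> **Algorithm 1: CBRD.** Parameters: $\eta,\tau\in(0,1]$, radius $\rho$, batch size $B$.
>
> Set $z=0$. Repeat $T$ times:
> 1. $u\leftarrow\operatorname{clip}_\rho(z)$. Record $(w,u)$.
> 2. $\tilde G\leftarrow[\nabla f+J^\top u]_B$ and $\tilde c\leftarrow[c]_B$.
> 3. $p\leftarrow\operatorname{clip}_{L_f+L\rho}(\tilde G_y)$ and $\tilde q\leftarrow[J\,(0,p)]_B$.
> 4. $w\leftarrow w-\eta\tau\tilde G-\eta(0,\tilde c)$ and $z\leftarrow z-\eta(\tilde q+z-u)$.

Unlike SLBRD, this method also moves $y$ along $\tilde G_y$. That step lowers $f$ inside a solution set with more than one point.

For flatter lower levels, the multiplier must be allowed to grow. The penalty $f+\|c\|^2/(2\eta)$ would use $z=c/\eta$, dividing the Byzantine error in $c$ by $\eta$. CBRD-R instead builds $z$ from Jacobian products along its path. It queries $c$ only between stages, to restore feasibility.

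> **Algorithm 2: CBRD-R.** Parameters: $\varepsilon\in(0,\frac12]$ and $\theta\in[0,\frac12]$. Set
> $$s=\varepsilon^{1-\theta},\quad \eta=\varepsilon s,\quad S=\lceil\varepsilon^{-\theta}\rceil,\quad T=\lceil\varepsilon/\eta^2\rceil,\quad N=\lceil1/\varepsilon\rceil,$$
> and $B_1=\lceil1+\nu\sigma^2/\eta^2\rceil$, $B_2=\lceil1+\nu\sigma^2/\varepsilon^2\rceil$.
>
> *Restore:* set $y^\circ=y$. Then repeat $y\leftarrow y-\big([c]_{B_1}+s(y-y^\circ)\big)/(L+1)$ for $\lceil(L+1)s^{-1}\log(1/s)\rceil$ steps.
>
> Run Restore once, followed by $S$ stages. Each stage runs Restore, sets $z=0$, and repeats $T$ times:
> 1. $\tilde G\leftarrow[\nabla f+J^\top z]_{B_1}$ and $v\leftarrow0$.
> 2. Repeat $N$ times: set $q\leftarrow\operatorname{clip}_L([Jv]_{B_2})$, record $(w,z-q)$, and set $v\leftarrow v+\operatorname{clip}_{1/N}(\tilde G-[J^\top q]_{B_2})$.
> 3. $z\leftarrow(1-1/T)z-\operatorname{clip}_L([Jv]_{B_1})$, and then $w\leftarrow w-\eta v$.

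## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 2 (Smoothness).** The maps $\nabla f_i$, $c_i$ and $J_i$ are $L_i$-Lipschitz, with $\frac1{n_h}\sum_iL_i^2\le L^2$.

**Assumption 3 (Convexity with growth order $r\in[2,\infty]$).** The average $g(x,\cdot)$ is convex for every $x$, and the following holds.

- If $r=\infty$, then $Y^\star(x^0)\neq\emptyset$ and $f\ge f_\star$ for some finite $f_\star$.
- If $r<\infty$, then every $Y^\star(x)$ is nonempty, and $f\ge f_\star$ and $\|\nabla_yf\|\le L_f$ at all feasible points. With $D(w):=\operatorname{dist}(y,Y^\star(x))$, there is $\mu>0$ such that
$$g(x,y)-\min g(x,\cdot)\ge\mu\min\{D(w)^2,D(w)^r\}.$$

**Assumption 4 (Bounded stochastic noise).** Samples are independent. They give unbiased estimates of $\nabla f_i$, $c_i$ and $J_i$, each with mean squared error at most $\sigma^2$.

**Assumption 5 (Bounded dissimilarity).** At every $w$, the honest average of $\|\nabla f_i-\nabla f\|^2$ is at most $\zeta_f^2$. The honest averages of $\|c_i-c\|^2$ and $\|J_i-J\|^2$ are at most $\zeta_g^2$.

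The setting of Anonymous (2026), with the lower bound on the hyperobjective that their proof uses, is a special case with $r=2$. Define

$$\theta=1\ \text{ for } r<3,\qquad \theta=\frac1{r-1}\ \text{ for } 3\le r<\infty,\qquad \theta=0\ \text{ for } r=\infty .$$

The symbols $\lesssim$, $O(\cdot)$ and $C$ hide constants that depend only on $L,L_f,\mu,r$ and the initial quantities $f(w^0)-f_\star$, $\|\nabla_yf(w^0)\|$ and $D(w^0)$. They do not depend on the network, $\kappa$, $\sigma$, $\zeta_f$, $\zeta_g$ or the dimension.

### 4.2 Convergence Results

**Theorem 1 (Convergence of CBRD).** *Let Assumptions 1–5 hold with $r<3$, and let $\kappa\le\gamma/16$. For a budget of $K$ iterations, take $\Lambda\ge K$, $B=\lceil1+\sigma\sqrt{\nu K}\rceil$ and $T=\lfloor K/(3B+3M)\rfloor$, and suppose $T\ge1$. There are $\eta,\tau,\rho$, depending only on $L,L_f,\mu,r$, such that the output of every honest agent satisfies*

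$$\mathbb E\,\mathcal R(\hat w,\hat z)^2\lesssim\underbrace{\sigma\sqrt{\frac\nu K}}_{\text{noise}}+\underbrace{\frac{\log\Lambda}{\gamma K}}_{\text{network}}+\underbrace{\alpha(\zeta_f^2+\zeta_g^2)}_{\text{asymptotic error}}. \tag{2}$$

*If the lower-level solution $y^\star(x)$ is unique, the same bound holds for $\mathbb E\|\nabla\Phi(\hat x)\|^2$, where $\Phi(x)=f(x,y^\star(x))$.*

**Remark 1 (Comparison with SLBRD-M).** Theorem 2 of Anonymous (2026) displays the error $O(\kappa(\zeta_f^2+\zeta_g^2))$. Its hidden constant, $b_8$ in their (160), has order $\gamma^{-2}$, and the proof of their Lemma 19 needs $\kappa\lesssim\gamma^2$. Theorem 1 gains a factor $\gamma$ in both places. It also applies to each agent's own output, rather than to the network average.

Their theorem displays the leading term $1/\sqrt{n_hK}$. However, their (162) contains $4b_6\eta_x\sigma^2$ with no factor $1/n_h$, so the argument yields $\sigma/\sqrt K$. Bound (2) gives linear speedup when $\alpha\lesssim1/n_h$, and we do not claim it otherwise. For server-based methods built on such aggregators, Shi et al. (2025) show that the factor $1/n_h+\kappa$ is necessary.

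**Corollary 1 (Transient time of CBRD).** *For $\sigma=\Theta(1)$, the noise term in (2) dominates the network term after $\tilde O(n_h/\gamma^2)$ iterations.*

This follows from $\nu\ge1/n_h$. The transient time stated for SLBRD-M contains $n_h^3(\zeta_f^2+\zeta_g^2)^2/\gamma^4$.

**Theorem 2 (Convergence of CBRD-R).** *Let Assumptions 1–5 hold with $3\le r\le\infty$, and let $\kappa\le\gamma/16$. There is a constant $\varepsilon_0>0$ such that, whenever*

$$\max\big\{\alpha\zeta_f^2,\ (\alpha\zeta_g^2)^{1/(2-\theta)}\big\}\le\varepsilon^2\le\varepsilon_0^2, \tag{3}$$

*the output of every honest agent satisfies $\mathbb E\,\mathcal R(\hat w,\hat z)\lesssim\varepsilon$. The number of iterations is*

$$K\lesssim\frac{\nu\sigma^2}{\varepsilon^{7-3\theta}}+\frac{\log\Lambda}{\gamma\,\varepsilon^{4-\theta}},$$

*and one may take $\Lambda\lesssim n+\sigma+\zeta_f+\zeta_g+\varepsilon^{-4}$.*

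**Remark 2 (General convex lower levels).** For $r=\infty$, the squared error is $O(\alpha\zeta_f^2+\sqrt\alpha\,\zeta_g)$. This requires no error bound, unique solution, compact domain or exact multiplier.

**Theorem 3 (Optimality of the asymptotic error).** *Fix $r\in[2,\infty]$ and $\zeta_f,\zeta_g\in[0,1]$. Consider either of the following settings.*

*(a) The graph is complete, a fraction $\delta\in(0,\frac12)$ of the agents is Byzantine, and the algorithm is arbitrary. Put $\alpha_0=\delta$.*

*(b) The parameters satisfy $0<\kappa\le\gamma\le1$ and $n_h\ge4\gamma/\kappa$, and agents learn about one another only through the outputs of $\mathcal A$. The matrix $W$ and the rule $\mathcal A$ are part of the instance. Put $\alpha_0=\kappa/\gamma$.*

*For every algorithm and every $K$, there is an instance satisfying the assumptions, with constants depending only on $r$, on which the output of some honest agent satisfies*

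$$\Big(\mathbb E\inf_z\mathcal R(\hat w,z)\Big)^2\gtrsim\alpha_0\zeta_f^2+(\alpha_0\zeta_g^2)^{1/(2-\theta)} .$$

**Remark 3 (Tightness).** Part (b) matches Theorems 1 and 2, including the factor $1/\gamma$. On the complete graph $\gamma=1$, and $\kappa=O(\delta)$ is attainable for small $\delta$ (Allouah et al., 2023). There, part (a) shows that our errors are optimal among all algorithms.

Call an algorithm *zero-respecting* if it queries and outputs only points whose $x$-part is supported on $x$-coordinates that were nonzero in earlier oracle answers.

**Theorem 4 (Sample complexity for $r=\infty$).** *Let $\varepsilon$ be sufficiently small and $\sigma\ge C\varepsilon^2$. Even with identical agents and no adversary, a zero-respecting algorithm needs $K\gtrsim\sigma^2/(n_h\varepsilon^7)$ iterations to guarantee $\mathbb E\,\mathcal R<\varepsilon$ under Assumptions 1–5 with $r=\infty$.*

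## 5 Conclusion

Strong convexity of the lower level is not needed for Byzantine resilience. Removing it changes the order of the error only when the growth order is at least three, and then only through lower-level heterogeneity.

Some limitations remain. CBRD-R has an inner loop, and its guarantee concerns the first moment of the residual. We have not shown that its sample complexity is optimal for $3\le r<\infty$. The study is theoretical and includes no experiments.

## References

- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.
- R. Andreani, G. Haeser, J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 2011.
- Anonymous. SLBRD: A single-loop and Byzantine-resilient decentralized bilevel algorithm. Submitted to ICLR 2027, 2026.
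- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.
- R. Gaucher, A. Dieuleveut, H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. *ICML*, 2025.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- Y. Li, S. Song, X. Cao. Single-loop Byzantine-resilient federated bilevel optimization. *ICLR*, 2026.
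- R. Liu, Y. Liu, W. Yao, S. Zeng, J. Zhang. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. *ICML*, 2023.
- Y. Ma, X. Wang, W. Yao, J. Zhang. SUN-DSBO: A structured unified framework for nonconvex decentralized stochastic bilevel optimization. arXiv:2601.22682, 2026.
- S. Maralappanavar, B. N. Bharath. Byzantine-robust and Hessian-free federated bilevel optimization. *TMLR*, 2025.
- J. M. Martínez, E. A. Pilotta. Inexact-restoration algorithm for constrained optimization. *Journal of Optimization Theory and Applications*, 2000.
- F. Oztoprak, R. Byrd, J. Nocedal. Constrained optimization in the presence of noise. *SIAM Journal on Optimization*, 2023.
- Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *Mathematical Programming*, 2024.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
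- Q. Xiao, S. Lu, T. Chen. An alternating optimization method for bilevel problems under the Polyak–Łojasiewicz condition. *NeurIPS*, 2023.
- S. Zhu, B. Kong, S. Lu, X. Huang, K. Yuan. SPARKLE: A unified single-loop primal-dual framework for decentralized bilevel optimization. *NeurIPS*, 2024.

# Appendix

## A Notations and Technical Lemmas

Matrices carry the operator norm. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We fix one honest agent, and iterates without an agent index are that agent's. The averages $\nabla f$, $c$ and $J$ are $L$-Lipschitz, so $\|J\|\le L$.

For $r<\infty$, convexity gives $\|c(w)\|D(w)\ge g(w)-\min g(x,\cdot)$. Hence

$$D(w)\lesssim\|c(w)\|+\|c(w)\|^{1/(r-1)} . \tag{4}$$

**Lemma 1 (Repeated aggregation).** *Let $\alpha\le1/16$. Suppose the honest inputs have mean $\bar v$ and root-mean-square deviation $\Sigma$. After $M$ rounds, their mean has moved by at most $4\sqrt\alpha\,\Sigma$. Each output is within $\iota\Sigma$ of the new mean, where $\iota=\sqrt{n_h}\,e^{-\gamma M/4}$.*

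*Proof.* Consider one round. Let $\mathbf v$ stack the centered honest vectors, and put $d=\|\mathbf v\|$. If $d=0$, nothing changes. Otherwise let $q=d^2-\|W\mathbf v\|^2\ge\gamma d^2$.

Summing Definition 2 over the honest agents bounds the stacked aggregation error by $\sqrt{\kappa q}\le\sqrt\alpha\,q/d$. The next value of $d$ therefore satisfies

$$d^+\le\sqrt{d^2-q}+\sqrt\alpha\,\frac qd\le d-\frac q{4d}\le\Big(1-\frac\gamma4\Big)d .$$

The mean moves by at most $\sqrt\alpha\,q/(d\sqrt{n_h})\le4\sqrt\alpha\,(d-d^+)/\sqrt{n_h}$. Sum over the rounds, starting from $d=\sqrt{n_h}\,\Sigma$. ∎

**Lemma 2 (Query error).** *In either algorithm, a query $[\varphi]_B$ returns $\varphi(w,u)+\xi$, where*

$$\|\xi\|_{L^2}\lesssim\sqrt\alpha\,\zeta_f+\big(\sqrt\alpha\,\zeta_g+\sigma\sqrt{\nu/B}\big)\big(1+\|u\|_{L^2}\big)+1/\Lambda .$$

*The first term is absent if $\varphi$ does not involve $f$. For $\varphi=c$, take $u=0$.*

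*Proof.* Let $\Xi$ be the sum, over all earlier queries, of the diameter of the set of honest outputs. The agents start together. Each update applies a nonexpansive map and adds nonexpansive functions of query outputs, with coefficients at most one. In Restore this holds for the displacement $y-y^\circ$. No output enters a variable more than $\Lambda$ times. Hence the points $w$ of any two honest agents differ by at most $\Lambda\Xi$, and so do their arguments $u$.

Write the input of agent $i$ as $\varphi(w,u)+h_i+k_i+n_i$, with the following parts.

- The dissimilarity $h_i=\varphi_i(w,u)-\varphi(w,u)$ has honest mean zero. Its root mean square is at most $\zeta_f+\zeta_g(1+\|u\|)$, without $\zeta_f$ if $f$ is not involved.
- The disagreement $k_i=\varphi_i(w_i,u_i)-\varphi_i(w,u)$ has root mean square at most $L(2+\Lambda)\Lambda\Xi\le2\Lambda^3\Xi$.
- The noises $n_i$ are conditionally independent and centered. Their conditional second moments are at most $\sigma^2(1+\|u\|+\Lambda\Xi)^2/B$. For their mean, this bound is divided by $n_h$.

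It follows that $\|\Sigma\|_{L^2}\le3\Lambda^3(1+\|\Xi\|_{L^2})$. By Lemma 1, a query increases $\Xi$ by at most $2\iota\Sigma$, and $\iota\le\Lambda^{-14}$. There are at most $\Lambda$ queries, so induction gives $\|\Xi\|_{L^2}\le12\iota\Lambda^4\le\Lambda^{-4}$.

Finally, Lemma 1 gives

$$\|\xi\|\le\Big\|\frac1{n_h}\sum_i(k_i+n_i)\Big\|+(4\sqrt\alpha+\iota)\Sigma .$$

Substitute the three bounds above. The terms containing $\Xi$ or $\iota$ contribute $O(1/\Lambda)$. ∎

## B Convergence Analysis: Proof of Theorem 1

### B.1 Proof Outline

**Lower-level structure.** Growth of order below three forces quadratic growth and affine solution sets. For related structure under quadratic growth, see Rebjock and Boumal (2024).

**Lemma 3.** *Let $r<3$. There are a constant $\mu_0\in(0,1]$ and a subspace $\mathcal N$ with the following properties, where $Q$ is the orthogonal projector onto $\mathcal N^\perp$.*

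1. *The function $g(x,\cdot)$ is invariant under translations in $\mathcal N$.*
2. *$Y^\star(x)=y^\star(x)+\mathcal N$, where $y^\star(x)\in\mathcal N^\perp$ is Lipschitz in $x$.*
3. *$H(x):=\nabla^2_{yy}g(x,y^\star(x))\succeq\mu_0Q$.*
4. *$\langle c(w),Qy-y^\star(x)\rangle\ge\mu_0D(w)^2$.*

**Reduced objective.** By property 1, both $c$ and the range of $J$ lie in $\mathcal N^\perp$. Define

$$w^\star=(x,\ y^\star(x)+(I-Q)y),\qquad\Psi(w)=f(w^\star),\qquad z^\star(w)=-H(x)^\dagger\nabla_yf(w^\star).$$

The implicit function theorem on $\mathcal N^\perp$ gives

$$\nabla\Psi(w)=\nabla f(w^\star)+J(w^\star)^\top z^\star,\qquad \nabla_y\Psi(w)\in\mathcal N.$$

We have $\|z^\star\|\le\rho_0:=L_f/\mu_0$. The maps $z^\star$ and $J(w^\star)^\top z^\star$ are products of bounded Lipschitz maps, so $z^\star$ and $\nabla\Psi$ are Lipschitz.

**Descent.** Take $\rho=1+(2L^2+1)\rho_0/\mu_0$. With $u=\operatorname{clip}_\rho(z)$, put

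$$e=Qu-z^\star,\qquad o=z-u,\qquad Z^2=\|e\|^2+\|o\|^2,\qquad a=\|\nabla\Psi(w)\|,\qquad D=D(w).$$

For $A\ge1$, define

$$V=\Psi(w)-f_\star+\tfrac A2\|Qy-y^\star(x)\|^2+\tfrac12\|Qz-z^\star\|^2+\tfrac12\|o\|^2\ge0 .$$

**Lemma 4.** *There are constants $A,\tau,\eta,k_0>0$ such that each step of CBRD satisfies*

$$V^+\le V-k_0(a^2+D^2+Z^2)+C\xi^2,$$

*where $\xi$ is the sum of the norms of the step's three query errors.*

### B.2 Proof of Theorem 1

Since $\|w-w^\star\|=D$ and $\|u\|\le\rho$,

$$\nabla f(w)+J(w)^\top u=\nabla\Psi(w)+J(w^\star)^\top e+O(D). \tag{5}$$

Also $\|c(w)\|\le LD$. Hence $\mathcal R(w,u)^2\lesssim a^2+D^2+Z^2$.

All query arguments are bounded by constants, so Lemma 2 gives

$$\mathbb E\,\xi^2\lesssim\alpha(\zeta_f^2+\zeta_g^2)+\nu\sigma^2/B+K^{-2}.$$

The initial value of $V$ is $O(1)$. Summing Lemma 4 yields

$$\frac1T\sum_{t<T}\mathbb E[a_t^2+D_t^2+Z_t^2]\lesssim\frac1T+\frac{\nu\sigma^2}B+\alpha(\zeta_f^2+\zeta_g^2).$$

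Now $1/T\le6(B+M)/K$, and the choice of $B$ gives (2). If the lower-level solution is unique, then $\mathcal N=\{0\}$ and $a=\|\nabla\Phi(x)\|$. ∎

### B.3 Proof of Supporting Lemmas

**Proof of Lemma 3.** Fix $x$. Let $Y=Y^\star(x)$, which is closed and convex, and let $\mathcal N(x)$ be the direction space of its affine hull.

If $v$ is a unit outward normal to $Y$ at $y_1$, then $\operatorname{dist}(y_1+tv,Y)=t$ for $t\ge0$. For $t\le1$, Taylor's theorem gives

$$\mu t^r\le\tfrac12t^2\,v^\top\nabla^2_{yy}g(x,y_1)v+\tfrac16Lt^3 .$$

Take $t=\min\{1,(3\mu/L)^{1/(3-r)}\}$. Then

$$v^\top\nabla_{yy}^2g(x,y_1)v\ge\mu_1:=\mu t^{r-2}. \tag{6}$$

Suppose $Y$ had a relative boundary point. It would have a unit outward normal $v\in\mathcal N(x)$. But $g(x,\cdot)$ is constant on $Y$, so $v^\top\nabla_{yy}^2g\,v$ vanishes on the relative interior of $Y$, and by continuity on all of $Y$. This contradicts (6), so $Y$ is affine.

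A finite convex function that is constant on a line is constant on every parallel line. Thus $g(x,\cdot)$ is invariant along $\mathcal N(x)$. Every unit vector of $\mathcal N(x)^\perp$ is normal to $Y$, so (6) gives property 3.

For $y\in Y^\star(x)$ we have $\|c(x',y)\|\le L\|x-x'\|$. By (4), the affine set $Y^\star(x)$ stays within a bounded distance of $Y^\star(x')$. Hence $\mathcal N(x)\subseteq\mathcal N(x')$, and by symmetry the subspace does not depend on $x$.

Let $t_1=\min\{1,\mu_1/L\}$. If $D\le t_1$, Taylor's theorem gives $g-\min g\ge\mu_1D^2/3$. If $D\ge t_1$, Assumption 3 gives $g-\min g\ge\mu t_1^{r-2}D^2$. Convexity now yields property 4, with $\mu_0=\min\{1,\mu_1/3,\mu t_1^{r-2}\}$.

Applying property 4 at $(x',y^\star(x))$ gives $\mu_0\|y^\star(x)-y^\star(x')\|\le L\|x-x'\|$. ∎

**Proof of Lemma 4.** By (5), $\tilde G=\nabla\Psi+O(D+Z+\xi)$.

The vector $\nabla_yf(w^\star)+Hu$ equals $\nabla_y\Psi+He$, and its norm is at most $L_f+L\rho$. Clipping cannot increase the distance to it, so $p=\nabla_y\Psi+He+O(D+\xi)$. Since $p$ is bounded and $H\nabla_y\Psi=0$,

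$$z^+-z=-\eta(H^2e+o)+O(\eta(D+\xi)).$$

We have $Qz-z^\star=e+Qo$ and $Qo=(\|o\|/\rho)(e+z^\star)$. Discarding nonnegative terms gives

$$\begin{aligned}\langle e+Qo+o,\ H^2e+o\rangle&\ge\|He\|^2+\|o\|^2+\langle Qo,(2H^2+I)e\rangle\\&\ge\mu_0^2\|e\|^2+\|o\|^2-(2L^2+1)\frac{\rho_0}\rho\|o\|\|e\|\ \ge\ \frac{\mu_0^2}2Z^2 .\end{aligned}$$

The other increments satisfy

$$\begin{aligned}\langle\nabla\Psi,w^+-w\rangle&\le-\eta\tau a^2+C\eta a\big(\tau(D+Z)+\xi\big),\\ (Qy-y^\star)^+-(Qy-y^\star)&=-\eta c+O\big(\eta(\tau\|\tilde G\|+\xi)\big),\\ (z^\star)^+-z^\star&=O\big(\eta(\tau\|\tilde G\|+D+\xi)\big).\end{aligned}$$

The first line uses $c\perp\nabla_y\Psi$.

The function $\frac12\|o\|^2$ of $z$ is $1$-smooth, with gradient $o$. Expand $V^+$ and use property 4 of Lemma 3. With $U=a+D+Z$,

$$\frac{V^+-V}\eta\le-\tau a^2-A\mu_0D^2-\frac{\mu_0^2}2Z^2+CDZ+CA\tau(D+Z)U+CAU\xi+CA\eta(U+\xi)^2,$$

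where $C$ does not depend on $A$, $\tau$ or $\eta$.

First choose $A$ so that $CDZ\le A\mu_0D^2/2+\mu_0^2Z^2/4$. Next choose $\tau$ so that

$$CA\tau(D+Z)U\le\tau a^2/2+\mu_0^2(D^2+Z^2)/8.$$

The first five terms now sum to at most a negative constant times $U^2$. Apply Young's inequality to $U\xi$, and take $\eta$ small. ∎

## C Convergence Analysis: Proof of Theorem 2

### C.1 Proof Outline

**Aggregation error.** Condition (3) says that $\sqrt\alpha\,\zeta_f\le\varepsilon$ and $\sqrt\alpha\,\zeta_g\le\eta$. The algorithm always has $\|v\|\le1$, $\|q\|\le L$ and $\|z\|\le LT$. Also $\Lambda\ge TN\ge1/\eta$. Lemma 2 therefore gives the following $L^2$ errors.

| Query | Error |
|---|---|
| $[\nabla f+J^\top z]_{B_1}$ | $O(\varepsilon+\eta\lVert z\rVert_{L^2})$ |
| $[Jv]_{B_2}$ and $[J^\top q]_{B_2}$ | $O(\varepsilon)$ |
| $[Jv]_{B_1}$ and $[c]_{B_1}$ | $O(\eta)$ |

Clipping an estimate of $Jv$ at radius $L$ does not increase its error. We will also use $\varepsilon\le\eta^2T\le2\varepsilon$ and $1/T\le\eta\le\varepsilon$.

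**Descent.** Within a stage, let $(w_t,z_t)$ for $0\le t\le T$ be the iterates after Restore. Put

$$Z_t=\|z_t\|_{L^2},\qquad X_t=\|c(w_t)\|_{L^2}.$$

Let $\Gamma_t$ be the expectation of $\|\nabla f(w_t)+J(w_t)^\top(z_t-q)\|$, averaged over the $N$ pairs recorded at step $t$. Step 2 performs ascent on

$$m_t(v)=\langle\nabla f(w_t)+J(w_t)^\top z_t,\ v\rangle-\tfrac12\|J(w_t)v\|^2 .$$

**Lemma 5.** *The direction $v_t$ produced by step 2 satisfies $\mathbb E\,m_t(v_t)\ge\Gamma_t-C(\varepsilon+\eta Z_t)$.*

The factor $1-1/T$ in step 3 lets the decrease of $f$ control infeasibility throughout the stage.

**Lemma 6.** *There are constants $k_1,C_1>0$ such that every stage satisfies*

$$k_1\Big(\frac1T\sum_{t<T}(\varepsilon\Gamma_t+X_t^2)+X_T^2\Big)\le\eta\,\mathbb E[f(w_0)-f(w_T)]+C_1(\varepsilon^2+X_0^2).$$

**Lower-level convergence.**

**Lemma 7.** *Suppose Restore takes $w$ to $w'$, and let $\mathsf D=\|D(w)\|_{L^2}$. Then*

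$$\|c(w')\|_{L^2}\lesssim s\mathsf D+\varepsilon,\qquad\|w'-w\|_{L^2}\lesssim\mathsf D+\varepsilon.$$

*If $r<\infty$, then also $\mathbb E|f(w')-f(w)|\lesssim\mathsf D+\mathsf D^2+\varepsilon$.*

### C.2 Proof of Theorem 2

A superscript $j$ denotes the stage. Two calls to Restore precede $w_0^1$. By Lemma 7, each moves the iterate by $O(1)$ in $L^2$, so $\mathbb Ef(w_0^1)-f_\star\lesssim1$. We claim that

$$\frac1{ST}\sum_{j\le S}\sum_{t<T}\big(\varepsilon\Gamma_t^j+(X_t^j)^2\big)\lesssim\varepsilon^2. \tag{7}$$

*Case $r=\infty$.* Here $S=1$, $s=\varepsilon$ and $\eta=\varepsilon^2$. Both calls to Restore take place at $x^0$, and Lemma 7 gives $X_0^1\lesssim\varepsilon$. Since $f\ge f_\star$, Lemma 6 gives (7).

*Case $3\le r<\infty$.* By (4) and Jensen's inequality, a random point with $\|c\|_{L^2}=X$ has $\mathsf D\lesssim X^\theta+X$. The first call to Restore therefore leaves $X\lesssim s$ and $\mathsf D\lesssim s^\theta$. After the second,

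$$(X_0^1)^2\lesssim s^{2+2\theta}+\varepsilon^2\lesssim\varepsilon^{2-2\theta^2}\le\eta,$$

where the last step uses $\theta\le\frac12$.

Now let $X=X_T^j$ and $\mathsf D=\|D(w_T^j)\|_{L^2}$. For $j<S$, Lemma 7 gives

$$\eta\,\mathbb E[f(w_0^{j+1})-f(w_T^j)]+C_1(X_0^{j+1})^2\lesssim\varepsilon^2+s^2\mathsf D^2+\eta(\mathsf D+\mathsf D^2). \tag{8}$$

For $j=S$, the inequality $f\ge f_\star-L_fD-LD^2/2$ shows that $\eta\,\mathbb E[f_\star-f(w_T^S)]$ obeys the same bound.

The right side of (8), including its constant, is at most

$$C\big(\varepsilon^2+\varepsilon^{2-2\theta}X^{2\theta}+\varepsilon^{2-\theta}X^\theta+(s^2+\eta)X^2\big)\le k_1X^2+C'\varepsilon^2 .$$

Here we used Young's inequality on the two middle terms, and $s^2+\eta\le2\varepsilon_0$ with $\varepsilon_0$ small.

Sum Lemma 6 over the stages and insert these bounds. The values of $f$ telescope, and the terms $k_1(X_T^j)^2$ cancel. What remains on the right is $O(\eta+S\varepsilon^2)$. Since $S\varepsilon^2\ge\eta$, this proves (7).

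By (7) and Jensen's inequality, $\mathbb E\,\mathcal R(\hat w,\hat z)\lesssim\varepsilon$.

*Cost.* Restore takes $O(s^{-2})=O(T)$ steps. There are thus $O(ST)=O(\varepsilon^{\theta-3})$ queries with batch $B_1$, and $O(STN)=O(\varepsilon^{\theta-4})$ queries with batch $B_2$. Hence

$$K\lesssim\nu\sigma^2\big(\varepsilon^{3\theta-7}+\varepsilon^{\theta-6}\big)+M\varepsilon^{\theta-4}.$$

Since $\theta\le\frac12$, we have $\varepsilon^{\theta-6}\le\varepsilon^{3\theta-7}$. ∎

### C.3 Proof of Supporting Lemmas

**Proof of Lemma 5.** An inner step adds $d=\operatorname{clip}_{1/N}(\nabla m_t(v)+\xi)$ to $v$, where $\|\xi\|_{L^2}\lesssim\varepsilon+\eta Z_t$. For any vector $b$ and any $h>0$,

$$\langle b,\operatorname{clip}_h(b)\rangle\ge h\|b\|-h^2.$$

Since $m_t$ is $L^2$-smooth,

$$m_t(v+d)-m_t(v)\ge\frac{\|\nabla m_t(v)\|-2\|\xi\|}N-\frac{1+L^2/2}{N^2}.$$

Moreover, $\nabla m_t(v)=\nabla f+J^\top(z_t-Jv)$ differs from $\nabla f+J^\top(z_t-q)$ by $O(\varepsilon)$ in root mean square. Sum over the $N$ steps, using $m_t(0)=0$ and $1/N\le\varepsilon$. ∎

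**Proof of Lemma 6.** With $J=J(w_t)$, write

$$z_{t+1}=(1-1/T)z_t-Jv_t-e_t,\qquad \|e_t\|_{L^2}\lesssim\eta.$$

Both $Jv_t$ and $Jv_t+e_t$ have norm at most $L$. Therefore

$$\|z_{t+1}\|^2\le\Big(1-\frac1T\Big)\|z_t\|^2-2\langle z_t,Jv_t\rangle+\|Jv_t\|^2+2\|z_t\|\Big(\frac LT+\|e_t\|\Big)+2L\|e_t\| .$$

Smoothness gives $f(w_{t+1})\le f(w_t)-\eta\langle\nabla f(w_t),v_t\rangle+L\eta^2/2$.

Let $V_t=\mathbb Ef(w_t)+\frac\eta2Z_t^2$. The last two inequalities and Lemma 5 give

$$\begin{aligned}V_{t+1}-V_t&\le-\eta\,\mathbb E\,m_t(v_t)-\frac\eta{2T}Z_t^2+C\eta^2(Z_t+1)\\&\le-\eta\Gamma_t-\frac\eta{4T}Z_t^2+C\eta\varepsilon .\end{aligned}$$

The second line uses $C\eta^2Z_t\le\frac\eta{4T}Z_t^2+C^2\eta^3T$ and $\eta^2T\le2\varepsilon$.

Put $\bar Z^2=\frac1T\sum_{t<T}Z_t^2$. Sum over $t$, multiply by $\eta$, and use $z_0=0$:

$$\frac\varepsilon T\sum_{t<T}\Gamma_t+\frac{\eta^2}4(\bar Z^2+Z_T^2)\le\eta\,\mathbb E[f(w_0)-f(w_T)]+C\varepsilon^2. \tag{9}$$

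It remains to relate $c$ to $z$. Since $J$ is Lipschitz,

$$c(w_{t+1})-c(w_t)=-\eta Jv_t+O(\eta^2)=\eta\big(z_{t+1}-z_t+z_t/T+e_t\big)+O(\eta^2).$$

Summing this identity gives $X_t\le X_0+\eta(Z_t+\bar Z)+C\eta^2T$ for all $t\le T$. Hence

$$\frac1T\sum_{t<T}X_t^2+X_T^2\lesssim X_0^2+\varepsilon^2+\eta^2(\bar Z^2+Z_T^2).$$

Add a small constant multiple of this inequality to (9). ∎

**Proof of Lemma 7.** Let $y_s$ minimize $g(x,\cdot)+\frac s2\|\cdot-y^\circ\|^2$. Comparison with the nearest point of $Y^\star(x)$ gives $\|y_s-y^\circ\|\le D(w)$. The optimality condition then gives $\|c(x,y_s)\|\le sD(w)$.

An exact step of Restore contracts the distance to $y_s$ by the factor $1-s/(L+1)$. Each query has error $O(\eta)$ in $L^2$. Thus

$$\|y'-y_s\|_{L^2}\le s\mathsf D+C\eta/s=s\mathsf D+C\varepsilon,$$

which proves the first two bounds. The third follows from smoothness, the bound $\|\nabla_yf(w)\|\le L_f+LD(w)$, and the Cauchy–Schwarz inequality. ∎

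## D Lower Bounds: Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

**Indistinguishable instances.** We use two instances, labeled $+$ and $-$, both started at $w^0=0$. They differ only in the objectives of a group that forms a fraction $\pi\ge\alpha_0/4$ of the honest agents. We first arrange that some other honest agent has the same output distribution in both.

In setting (a), take disjoint groups $\mathcal S_+$ and $\mathcal S_-$ of size $\delta n$. Group $\mathcal S_\pm$ runs the algorithm with the objectives of sign $\pm$. In instance $\pm$, the group $\mathcal S_\mp$ is Byzantine. The two executions coincide, and $\pi=\delta/(1-\delta)$.

In setting (b), take $W=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/n_h$ and a group $\mathcal S$ with $\alpha_0/4\le\pi\le\alpha_0/2$. At agents in $\mathcal S$, let $\mathcal A$ return the exact honest weighted mean. At the other agents, let it drop $\mathcal S$ and renormalize the weights.

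The dropped weight is $m=\gamma\pi\le\kappa/2$. Removing weight $m$ moves a mean by a squared distance of at most $m/(1-m)\le\kappa$ times the variance. So Definition 2 holds, and no information leaves $\mathcal S$.

**Upper-level heterogeneity.** Let $g_i=y^2/2$ and $f_i=x^2/2+a_ix$, where $a_i=\pm\zeta_f/\sqrt\pi$ in the group and $a_i=0$ elsewhere. Then $\mathcal R\ge|x\pm\sqrt\pi\zeta_f|$. The expected residual is therefore at least $\sqrt\pi\zeta_f$ in one of the two instances.

**Lower-level heterogeneity.** Assume $\zeta_g>0$, and put

$$\beta=\sqrt\pi\,\zeta_g,\qquad\varepsilon=\beta^{1/(2-\theta)},\qquad s=\varepsilon^{1-\theta},\qquad y_0=\varepsilon^\theta .$$

These numbers are at most one, and $\beta=\varepsilon s$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(y)=s+\min\{(|y|-y_0)_+,\,2\}.$$

Fix a smooth odd function $\chi$ with $\chi(y)=y$ on $[-3,3]$, constant on $[5,\infty)$, and with $|\chi'|,|\chi''|\le1$. Let

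$$f_i=\tfrac12x^2+\sin y,\qquad g_i=\psi(y)-b_i\,\chi(y)\sin x,$$

where $b_i=\pm\zeta_g/\sqrt\pi$ in the group and $b_i=0$ elsewhere. The $b_i$ have honest mean $\pm\beta$ and mean square $\zeta_g^2$. So Assumption 5 holds, and Assumption 2 holds with an absolute constant $L$.

*Growth.* We have $\partial_y^2g\ge\psi''/2>0$. The minimizer is $y^\star=\pm\varepsilon\sin x$, so $|y^\star|\le y_0$. If $r<3$, then $s=1$ and the growth is quadratic. If $r=\infty$, nothing more is needed.

For $3\le r<\infty$, note that $s=y_0^{r-2}$. If $D\le8y_0$, then $g-\min g\ge sD^2/4\gtrsim D^r$. If $D>8y_0$, then $\psi''\ge\min\{D/4,2\}$ on the outer half of the segment from $y^\star$ to $y$. This gives $g-\min g\gtrsim\min\{D^3,D^2\}\ge\min\{D^r,D^2\}$.

*No point is good for both instances.* Suppose some $(x,y)$ has residual below $\varepsilon/8$ in both, with multipliers $z_+$ and $z_-$. Averaging the two constraint values gives $|\psi'(y)|<\varepsilon/8$. Hence $|y|<y_0/8$, and $\partial_y^2g=s$ at this point.

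The $y$-components of the residuals give $|\cos y+sz_\pm|<1/8$. So $t_\pm:=-sz_\pm$ lies in $[\frac34,\frac98]$. The $x$-components give

$$|x+\varepsilon t_+\cos x|<\varepsilon/8,\qquad|x-\varepsilon t_-\cos x|<\varepsilon/8 .$$

Subtracting yields $|\cos x|<1/6$. Either inequality then gives $|x|<1/2$, which contradicts $|\cos x|<1/6$.

Thus $\mathbb E\inf_z\mathcal R\ge\varepsilon/16$ in one of the two instances. Taking whichever of the two constructions gives the larger bound proves the theorem. ∎

When $\zeta_g^2\le\pi$, every $g_i$ in this construction is convex in $y$. It also satisfies the agent-wise smoothness conditions of Anonymous (2026) with absolute constants. So the fractional exponents persist under those stronger conditions.

### D.2 Proof of Theorem 4

We use the construction of Arjevani et al. (2023, Section 3). There is an absolute constant $C_0$ such that, for every integer $d\ge2$ and every $p\in(0,1]$, some function $F:\mathbb R^d\to\mathbb R$ has the following properties.

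- $|F|\le C_0d$ and $\|\nabla F\|\le C_0\sqrt d$, and $\nabla F$ is $C_0$-Lipschitz.
- $\|\nabla F(x)\|>1$ whenever $x_d=0$.
- $\nabla F$ has an unbiased estimator with variance at most $C_0/p$. Against it, with probability at least $1/2$, a zero-respecting algorithm keeps $x_d=0$ during its first $(d-1)/(2p)$ queries.

Set

$$\ell=32\varepsilon^2,\qquad d=\lfloor\varepsilon/(C_0\ell^2)\rfloor,\qquad p=C_0\ell^2/\sigma^2,\qquad h(x)=\ell^2F(x/\ell).$$

Then $|h|\le\varepsilon$, and both $h$ and $\nabla h$ are $O(1)$-Lipschitz. Give every agent

$$f=\sin y,\qquad g=4\varepsilon y^2-h(x)\,y .$$

The oracle is exact except for the block $-\nabla h$ of $J$, for which it uses the rescaled estimator. With $w^0=0$, Assumptions 2–5 hold for $r=\infty$ with absolute constants.

Suppose $\mathcal R(w,z)\le2\varepsilon$. Then $|8\varepsilon y-h(x)|\le2\varepsilon$, so $|y|\le3/8$. Next, $|\cos y+8\varepsilon z|\le2\varepsilon$ gives $|z|\ge1/(16\varepsilon)$ when $\varepsilon\le1/5$. Finally, $|z|\,\|\nabla h(x)\|\le2\varepsilon$ gives $\|\nabla h(x)\|\le\ell$, which forces $x_d\ne0$.

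The agents make at most $n_hK$ queries in total. Counting the output as one more query, $\mathbb E\,\mathcal R\ge\varepsilon$ whenever $n_hK+1\le(d-1)/(2p)$. The right side has order $\sigma^2\varepsilon^{-7}$. ∎
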